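# An Exact Convergence Condition for SPSA With Symmetric I.I.D. Perturbation Components on Nondifferentiable Convex Problems in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study projected simultaneous perturbation stochastic approximation (SPSA) when the components of each perturbation are i.i.d., symmetric, bounded, and bounded away from zero, with a law that may change with the iteration. Under summability conditions on the gains and the noise, and in three or more dimensions, the iterates approach the minimizers of every convex function over every compact convex set if and only if the concentration of the logarithm of the perturbation magnitude vanishes on average. Finitely supported laws can meet this condition. It also gives convergence to the stationary set for locally Lipschitz semialgebraic problems. In two dimensions the condition is not necessary: Bernoulli perturbations suffice for convex problems if the difference widths are suitably cycled. Finally, with Gaussian noise in three or more dimensions, the best worst-case error of nonadaptive sign-symmetric SPSA over Lipschitz convex problems, with line segments allowed as constraint sets, is of order $1/\log n$.

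**Index Terms**—Concentration function, nondifferentiable optimization, perturbation distribution, simultaneous perturbation stochastic approximation (SPSA).

## I. INTRODUCTION

The SPSA algorithm of Spall [15] estimates a gradient from two measurements, by dividing their difference by each component of a random perturbation. For smooth objectives it converges for a wide range of perturbation laws [3], [15], and the Bernoulli law is asymptotically the best choice [14].

He, Fu, and Marcus [8, Prop. 2] state that differentiability can be dropped. Their claim is that SPSA minimizes any convex function over a hyperrectangle when the perturbations take values in a fixed finite set. However, the subgradient constructed in their Lemma 1 depends on the current perturbation, while the proof of their Lemma 2 needs it to be known before the perturbation is drawn. We show below that the claim fails for every finite set in three or more dimensions.

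The other convergence results known to us for general nonsmooth objectives change the estimator, so that its mean is the gradient of a smoothed function, or nearly so. See Bartkutė and Sakalauskas [1], Flaxman *et al.* [7], Duchi *et al.* [6], Nesterov and Spokoiny [11], and, for almost sure convergence on constrained nonconvex problems, Paul and Bhatnagar [12]. These results do not say which perturbations make SPSA itself converge. This note answers that question for perturbations with symmetric i.i.d. components in three or more dimensions.

Let $f:\mathbb R^r\to\mathbb R$ be the objective, and let $\Pi_H$ be the projection onto a nonempty compact convex set $H$. Starting from $\theta_0\in H$, the algorithm is

$$\theta_{k+1}=\Pi_H(\theta_k-\alpha_kY_k),\qquad 
Y_k=\frac{f(\theta_k+c_k\Delta_k)-f(\theta_k-c_k\Delta_k)+\xi_k}{2c_k}\,[\Delta_k^{-1}].\tag{1}$$

Here $[\Delta_k^{-1}]$ is the vector of reciprocals of the components of $\Delta_k$, and $\xi_k$ is the difference of the two observation errors. Put

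$$t_k=\sum_{i<k}\alpha_i,\qquad I_j=\{k:j\le t_k<j+1\},\qquad Q_k=\sup_{t>0}P\big(t\le|\Delta_{k,1}|<2t\big).$$

Our condition is

$$\lim_{j\to\infty}\ \sum_{k\in I_j}\alpha_kQ_k=0.\tag{2}$$

For example, the *dyadic law with $N$ levels*, which is uniform on $\{\pm2^{-l}:0\le l<N\}$, gives $Q_k=1/N$. Thus (2) holds if the number of levels tends to infinity, however slowly.

The main result is Proposition 2. Under the gain and noise conditions of Section IV, condition (2) implies convergence to the solution set with probability one (w.p.1), with or without observation noise. This holds for convex problems on any compact convex set, and for a large class of nonconvex problems if solutions are understood as stationary points. For convex problems, an additional summability condition gives convergence to a single minimizer.

Conversely, if $r\ge3$ and (2) fails, then SPSA fails w.p.1 on a piecewise linear convex function over a line segment, for every starting point and every permitted noise. Under an additional small-step condition it also fails on a cube. Proposition 3 shows that the restriction $r\ge3$ cannot be removed. Proposition 4 finds the best worst-case rate over all nonadaptive gains and sign-symmetric perturbations, including those with dependent components.

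The proof of sufficiency rests on one observation. Each component of the mean of $Y_k$ is an averaged partial derivative, but different components average against different measures. These measures nearly agree when the perturbation magnitudes are spread over many scales. The rest of that proof follows the differential inclusion method [2], [4], [10].

## II. SUBGRADIENTS AND THE MEAN OF THE SPSA STEP

Let $\partial f$ be the Clarke subdifferential, which is the usual one for convex $f$. Let $N_H$ be the normal cone, and put

$$S_H=\{x\in H:0\in\partial f(x)+N_H(x)\}.$$

Call $(f,H)$ *admissible* if $H$ is nonempty, compact, and convex, and one of the following holds:

- $f$ is convex, in which case $S_H$ is the set of minimizers;
- $f$ is locally Lipschitz, and $f$ and $H$ are definable in an o-minimal structure on the real field [5]. Semialgebraic $f$ and $H$ are an example.

In both cases the following chain rule holds [4, Sec. 5]. For every absolutely continuous curve $x(\cdot)$ and almost every $t$,

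$$\tfrac{d}{dt}f(x(t))=\langle d,\dot x(t)\rangle\quad\text{for all }d\in\partial f(x(t)).\tag{3}$$

Fix a closed cube $U\supset H+[-1,1]^r$ and a Lipschitz constant $L$ for $f$ near $U$. Let $g(x)$ be the element of least norm in $\partial f(x)$; this is a Borel function. The letter $C$ denotes constants that do not depend on the iteration.

*Lemma 1:* Let $(f,H)$ be admissible.

(i) There is $\Lambda<\infty$ such that, on each segment in $U$ parallel to the $i$th axis, $g_i$ is almost everywhere the derivative of $f$ and has total variation at most $\Lambda$. For convex $f$ one can take $\Lambda=2L$.

(ii) The set $f(S_H)$ is finite.

*Proof:* The statement on derivatives is a case of (3). For convex $f$, the function $g_i$ is monotone on the segment and bounded by $L$, and (ii) is clear.

In the definable case $g$ is definable. By the monotonicity theorem and uniform finiteness [5, Ch. 3], each segment splits into a uniformly bounded number of points and intervals on which $g_i$ is monotone. This gives (i).

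The definable set $S_H$ has finitely many components, each connected by continuous paths that are $C^1$ except at finitely many points [5, Chs. 3, 6, 7]. At a smooth point $x(t)$ of such a path, choose $d\in\partial f(x(t))$ with $-d\in N_H(x(t))$. The function $s\mapsto\langle d,x(s)\rangle$ is minimal at $s=t$, so $\langle d,\dot x(t)\rangle=0$. By (3), $f$ is constant on each component. ∎

Let $\Delta$ have i.i.d. symmetric components with $1/w\le|\Delta_i|\le1$, and put $Q=\sup_{t>0}P(t\le|\Delta_1|<2t)$. For $x\in H$ and $0<c\le1$ define

$$m(x;c)=E\Big[\frac{f(x+c\Delta)-f(x-c\Delta)}{2c}[\Delta^{-1}]\Big].$$

*Lemma 2:* If $(f,H)$ is admissible, then $|m_i(x;c)|\le L$ and

$$|m_i(x;c)-Eg_i(x+c\Delta)|\le\Lambda Q.$$

*Proof:* By symmetry, $m_i=E[f(x+c\Delta)/(c\Delta_i)]$. Averaging over the sign of $\Delta_i$ produces a central difference quotient in the $i$th variable. Hence, with $V$ uniform on $[0,1]$ and independent of $\Delta$,

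$$m_i(x;c)=Eg_i\big(x+c(\Delta_1,\dots,V\Delta_i,\dots,\Delta_r)\big).\tag{4}$$

This gives the first bound. For $t>0$, splitting $[t,\infty)$ into the intervals $[2^lt,2^{l+1}t)$ gives

$$0\le P(\Delta_i\ge t)-P(V\Delta_i\ge t)=\tfrac12E\Big[\frac{t}{|\Delta_i|};\,|\Delta_i|\ge t\Big]\le\tfrac12\sum_{l\ge0}2^{-l}Q=Q.$$

The same bound holds for the open half-line $(t,\infty)$. Both laws are symmetric and have no atom at zero, so they differ by at most $Q$ on every half-line.

Integrating over level sets, the two expectations of a monotone function on $[-1,1]$ differ by at most $Q$ times its variation. The Jordan decomposition extends this to functions of bounded variation. Now condition on the other components in (4) and apply Lemma 1. ∎

Write $m_k(x)$ for $m(x;c_k)$ computed with the law of $\Delta_k$. The SPSA step splits as

$$Y_k=d_k+b_k+e_k,\tag{5}$$

where

$$d_k=Eg(x+c_k\Delta_k)\big|_{x=\theta_k},\qquad b_k=m_k(\theta_k)-d_k,\qquad e_k=Y_k-m_k(\theta_k).$$

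Here $d_k$ is an average of nearby subgradients, and $|b_k|\le\sqrt r\,\Lambda Q_k$.

For one function the bias can be computed exactly. For $r\ge3$ let

$$\bar x=\tfrac13(x_1+x_2+x_3),\qquad h(x)=\max(x_1,x_2,x_3)-\bar x.$$

Given $u\in(0,\infty)^3$, let $X_i=\pm u_i$ with independent fair signs. For a function $\varphi$ of three variables put

$$B_\varphi(u)=E\big[\varphi(X)\,(X_1^{-1}+X_2^{-1}+X_3^{-1})\big].$$

This is the mean SPSA estimate, at the origin, of the derivative of $\varphi$ along $(1,1,1)$. The true derivative of $h$ in that direction is zero.

*Lemma 3:* If $u_1\ge u_2\ge u_3$, then $B_h(u)=-u_2/(4u_1)$.

*Proof:* As in (4), $E[\max_lX_l/X_i]$ is the probability that $VX_i$ exceeds the other two components. Since $E\max(X_2,X_3)=u_2/2$, this probability is $\frac12-u_2/(4u_1)$ for $i=1$. For $i=2$ the event is $\{X_1<0,\ VX_2>X_3\}$, and for $i=3$ it is $\{X_1<0,\ X_2<0\}$. Each has probability $\frac14$. Add the three probabilities and subtract $B_{\bar x}=1$. ∎

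*Remark 1:* For $r\ge3$, no fixed finite set $D$ of perturbations is adequate on $H=[-1,1]^r$, whatever the gains and the laws on $D$.

To see this, choose a unit vector $z$ outside every subspace spanned by at most two elements of $D$. Rescale each $d\in D\cup(-D)$ by a positive factor to the form $p_d+\tau_dz$, where $p_d\perp z$ and $|p_d|=1$. By the choice of $z$, $p_d=p_{d'}$ implies $\tau_d=\tau_{d'}$. Hence, for small $\varepsilon>0$, the convex function

$$f(x)=\max_d\,(1-\varepsilon\tau_d)\langle p_d,x\rangle+\varepsilon\langle z,x\rangle$$

equals $1$ at every $p_d+\tau_dz$. By homogeneity, $f(cd)=f(-cd)$ for all $d\in D$ and $c>0$. Without noise, the algorithm started at $0$ never moves, although $f(-z)=-\varepsilon<f(0)$. This contradicts [8, Prop. 2].

## III. A GENERAL CONSTRAINED ALGORITHM

The following result is deterministic. Consider $\theta_{k+1}=\Pi_H(\theta_k-\alpha_kY_k)$ with any decomposition $Y_k=d_k+b_k+e_k$. For a scalar or vector sequence $\zeta$, write

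$$\|\zeta\|_j=\max_n\Big|\sum_{k\in I_j,\ k\le n}\alpha_k\zeta_k\Big|.$$

We use the following conditions.

- **A.1)** $\alpha_k>0$, $\alpha_k\to0$, and $\sum\alpha_k=\infty$.
- **A.2)** The sequence $d_k$ is bounded, and every limit point $(x,d)$ of $(\theta_k,d_k)$ satisfies $d\in\partial f(x)$.
- **A.3)** $\sum_{k\in I_j}(\alpha_k|b_k|+\alpha_k^2|Y_k|^2)\to0$.
- **A.4)** $\|e\|_j\to0$ and $\|\langle e,\theta\rangle\|_j\to0$.

By A.1), $\sum_{k\in I_j}\alpha_k\to1$. We always take $j$ large enough that $I_j$ is nonempty and this sum is at most $2$.

*Proposition 1:* Let $(f,H)$ be admissible, and assume A.1), A.3), and A.4).

(i) If $d_k$ is bounded, then $|\theta_n-\theta_k|\to0$ whenever $n\ge k\to\infty$ and $t_n-t_k\to0$.

(ii) If A.2) holds, then $\operatorname{dist}(\theta_k,S_H)\to0$ and $f(\theta_k)$ converges.

The proof is in the Appendix.

## IV. CONVERGENCE OF SPSA

Let $\mathcal F_k$ be a filtration such that $\theta_k$ is $\mathcal F_k$-measurable and $(\Delta_k,\xi_k)$ is $\mathcal F_{k+1}$-measurable. The numbers $\alpha_k,c_k,w_k,\sigma_k$ are deterministic, and

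$$v_k=w_k^2\,(1+\sigma_k^2/c_k^2).$$

- **B.1)** $0<c_k\le1$ and $c_k\to0$.
- **B.2)** $\Delta_k$ is independent of $\mathcal F_k$. Its components are i.i.d. and symmetric, with $1/w_k\le|\Delta_{k,i}|\le1$.
- **B.3)** $E[\xi_k\mid\mathcal F_k,\Delta_k]=0$, and one of the following holds:
  - (a) $E[\xi_k^2\mid\mathcal F_k,\Delta_k]\le\sigma_k^2$ and $\sum\alpha_k^2v_k<\infty$;
  - (b) $E[e^{|\xi_k|/\sigma_k}\mid\mathcal F_k,\Delta_k]\le2$ and $\sum e^{-\mu/(\alpha_kv_k)}<\infty$ for every $\mu>0$.

We allow $\sigma_k=0$, meaning $\xi_k=0$, and then read $|\xi_k|/\sigma_k$ as $0$. For bounded $w_k$ and constant $\sigma_k>0$, alternative (b) is the type of condition used in [8] and [10].

*Lemma 4:* Let $(f,H)$ be admissible, assume A.1) and B.1)–B.3), and define $e_k$ as in (5). For every adapted vector sequence $z_k$ bounded by a constant, w.p.1,

$$\sum_{k\in I_j}\alpha_k^2|Y_k|^2\to0\qquad\text{and}\qquad\|\langle e,z\rangle\|_j\to0.$$

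*Proof:* Put $Z_k=1+|\xi_k|/\sigma_k$. Then $|Y_k|+|e_k|\le C\sqrt{v_k}\,Z_k$. Under either alternative,

$$E[e_k\mid\mathcal F_k]=0,\qquad E[|Y_k|^2\mid\mathcal F_k]\le Cv_k.\tag{6}$$

Under (a), $\sum\alpha_k^2|Y_k|^2$ has finite mean and $\sum\alpha_k\langle e_k,z_k\rangle$ is an $L^2$-bounded martingale. Both claims follow.

Under (b), let $\eta_j=\max_{k\in I_j}\alpha_kv_k$. Then $\sum_je^{-\mu/\eta_j}<\infty$ for every $\mu>0$. For $k\in I_j$ we have $\alpha_k\sqrt{v_k}\le\eta_j$ and $E[e^{Z_k}\mid\mathcal F_k]\le2e$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives, for all sufficiently small $\delta>0$,

$$E\big[\exp(\pm\delta\alpha_k\langle e_k,z_k\rangle/\eta_j)\mid\mathcal F_k\big]\le\exp(C\delta^2\alpha_k/\eta_j).$$

The maximal inequality for nonnegative supermartingales yields

$$P(\|\langle e,z\rangle\|_j\ge\varepsilon)\le2\exp\big((2C\delta^2-\delta\varepsilon)/\eta_j\big).$$

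This is summable when $\delta$ is small compared with $\varepsilon$, so the Borel–Cantelli lemma proves the second claim.

For the first claim, fix a small $\delta>0$. The probabilities $P(\alpha_k|Y_k|>\delta)\le2e\exp(-\delta/(C\alpha_kv_k))$ are summable. It therefore suffices to treat $A_k=\alpha_k^2|Y_k|^2\,1\{\alpha_k|Y_k|\le\delta\}$. We have $A_k/\eta_j\le Z_k/2$ and $A_k/\eta_j\le C\alpha_kZ_k^2$. From $e^x\le1+xe^x$ we get $E[e^{A_k/\eta_j}\mid\mathcal F_k]\le e^{C\alpha_k}$. Thus $P(\sum_{I_j}A_k\ge\varepsilon)\le e^{2C-\varepsilon/\eta_j}$, which is summable. ∎

*Proposition 2:* Consider (1) under A.1) and B.1)–B.3).

(i) If (2) holds and $(f,H)$ is admissible, then w.p.1 $\operatorname{dist}(\theta_k,S_H)\to0$ and $f(\theta_k)$ converges.

(ii) If $f$ is convex and $\sum[\alpha_k(Q_k+c_k)+\alpha_k^2v_k]<\infty$, then w.p.1 $\theta_k$ converges to a minimizer of $f$ over $H$.

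(iii) Suppose $r\ge3$ and (2) fails. There is $\varepsilon>0$ such that, for $f(x)=h(x)+\varepsilon\bar x$ and

$$H=H_0:=\{(s,s,s,0,\dots,0):|s|\le1\},$$

we have $P(\operatorname{dist}(\theta_k,S_H)\to0)=0$ for every $\theta_0\in H$ and every noise satisfying B.3). If also $c_k/w_k$ is nonincreasing and $\alpha_kv_kw_k/c_k\to0$, the same holds for $H=[-1,1]^r$.

In particular, for $r\ge3$, condition (2) is necessary and sufficient for convergence to the set of minimizers for all convex $f$ and all compact convex $H$.

*Proof:* (i) Use the decomposition (5). Condition A.2) holds because $c_k\to0$ and $\partial f$ is upper semicontinuous with compact convex values. Lemmas 2 and 4, together with (2), give A.3) and A.4). Apply Proposition 1.

(ii) Let $x,y\in H$. The subgradient inequality and Jensen's inequality give

$$E\langle g(x+c_k\Delta_k),x-y\rangle\ge Ef(x+c_k\Delta_k)-f(y)-L\sqrt r\,c_k\ge f(x)-f(y)-L\sqrt r\,c_k.$$

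The projection is nonexpansive, so Lemma 2 and (6) imply

$$E[|\theta_{k+1}-y|^2\mid\mathcal F_k]\le|\theta_k-y|^2-2\alpha_k\big(f(\theta_k)-f(y)\big)+C\alpha_k(Q_k+c_k)+C\alpha_k^2v_k.\tag{7}$$

Here $C$ depends only on $r$, $L$, and the diameter of $H$.

For $y\in S_H$, adding the tail sums of the last two terms to $|\theta_k-y|^2$ gives a nonnegative supermartingale, as in [13]. Hence w.p.1 $|\theta_k-y|$ converges for all $y$ in a countable dense subset of $S_H$, and therefore for all $y\in S_H$. The summability hypothesis implies (2), so by (i) the sequence has a limit point in $S_H$. It must converge to that point.

(iii) There is $\delta>0$ such that $\sum_{I_j}\alpha_kQ_k\ge\delta$ for all $j$ in an infinite set $J$. Let $\beta_k$ be the expected ratio of the second largest to the largest of $|\Delta_{k,1}|,|\Delta_{k,2}|,|\Delta_{k,3}|$. The ratio exceeds $\frac12$ when all three lie in one interval $[t,2t)$, so $\beta_k\ge Q_k^3/2$. Hölder's inequality gives $\sum_{I_j}\alpha_kQ_k^3\ge\delta^3/4$ for $j\in J$. With $\varepsilon=\delta^3/128$,

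$$\sum_{k\in I_j}\alpha_k(\beta_k/4-\varepsilon)\ge2\varepsilon,\qquad j\in J.\tag{8}$$

By (4), for $i\le3$ we have $m_{k,i}(x)=\pi_i(x)-(1-\varepsilon)/3$, where

$$\pi_i(x)=P\Big(x_i+c_kV\Delta_{k,i}>\max_{l\le3,\ l\ne i}(x_l+c_k\Delta_{k,l})\Big).$$

Lemma 3 gives $\pi_i(0)=(1-\beta_k/4)/3$. The function $\pi_i$ is nondecreasing in $x_i$, nonincreasing in the other two variables, and unchanged by a common shift of all three. Permuting the variables permutes the $\pi_i$. Thus, if $x_1\ge x_2\ge x_3$,

$$\pi_1(x)\ge\pi_2(x)\ge\pi_3(x),\qquad \pi_1(x)\ge\pi_1(0)=\pi_3(0)\ge\pi_3(x).\tag{9}$$

Let $R_k=\max_i\pi_i(\theta_k)-\min_i\pi_i(\theta_k)$. By (9), the average of the first three components of $m_k(\theta_k)$ is at most $(\varepsilon-\beta_k/4)/3+R_k$.

For both constraint sets, $S_H=\{x\in H:x_1=x_2=x_3=-1\}$. Let $\Omega_0$ be the event $\operatorname{dist}(\theta_k,S_H)\to0$. On $\Omega_0$ the upper constraints on the first three coordinates are eventually inactive, so eventually $\bar\theta_{k+1}\ge\bar\theta_k-\alpha_k\bar Y_k$. Sum over $I_j$, and use $\bar\theta_k\to-1$, Lemma 4, and (8). We obtain

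$$\liminf_{j\to\infty,\ j\in J}\ \sum_{k\in I_j}\alpha_kR_k\ge2\varepsilon/3\qquad\text{w.p.1 on }\Omega_0.\tag{10}$$

For $H=H_0$ we have $R_k=0$, so $P(\Omega_0)=0$.

Now let $H$ be the cube. Put

$$\ell_k=c_k/w_k,\qquad\gamma_k=\sup_{i\ge k}(\alpha_iv_i/\ell_i)^{1/2},\qquad\rho_k=\gamma_k\ell_k.$$

Then $\gamma_k\to0$, $\rho_k$ decreases to zero, and $\alpha_kv_k/\rho_k\le\gamma_k$. Define the orthogonal projection $\Gamma x=(x_1-\bar x,x_2-\bar x,x_3-\bar x,0,\dots,0)$, and put

$$W_k=(|\Gamma\theta_k|^2+\rho_k^2)^{1/2},\qquad\omega_k=\max_{i,l\le3}|\theta_{k,i}-\theta_{k,l}|.$$

We have $\langle\Gamma x,y\rangle=\frac13\sum_{i<l\le3}(x_i-x_l)(y_i-y_l)$. This identity shows that projection onto the cube does not increase $|\Gamma x|$ and that $|\Gamma\theta_k|\le\omega_k$. With (9), it also gives $\langle\Gamma\theta_k,m_k(\theta_k)\rangle\ge\omega_kR_k/3$.

The density of $c_kV\Delta_{k,i}$ is at most $1/(2\ell_k)$. Hence $|\pi_i(\theta_k)-\pi_i(0)|\le\omega_k/(2\ell_k)$, and $R_k\le\omega_k/\ell_k$. If $\omega_k<\rho_k$, then $R_k\le\gamma_k$; otherwise $W_k\le2\omega_k$. In both cases

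$$\frac{\omega_kR_k}{3W_k}\ge\frac{R_k-\gamma_k}{6}.$$

Concavity of the square root now gives

$$W_{k+1}\le\big(|\Gamma(\theta_k-\alpha_kY_k)|^2+\rho_k^2\big)^{1/2}\le W_k-\frac{\alpha_k(R_k-\gamma_k)}6-\alpha_k\Big\langle e_k,\frac{\Gamma\theta_k}{W_k}\Big\rangle+\frac{\alpha_k^2|Y_k|^2}{2\rho_k}.$$

Sum over $I_j$. The martingale term tends to zero by Lemma 4. The sum of the last terms has mean at most $C\sum_{I_j}\alpha_k\gamma_k\to0$, so it tends to zero w.p.1 along a deterministic subsequence of $J$. On $\Omega_0$ we have $W_k\to0$. Therefore $\sum_{I_j}\alpha_kR_k\to0$ along that subsequence, w.p.1 on $\Omega_0$. Comparison with (10) gives $P(\Omega_0)=0$. ∎

*Remark 2:* Condition (2) can be met without changing the gains. Suppose B.3) holds with $w_k=1$, and let $v_k^0$ be the corresponding value of $v_k$. Choose increasing indices $K_N$ such that

$$\sum_{k\ge K_N}4^N\alpha_k^2v_k^0\le2^{-N}\ \text{ in case (a)},\qquad \sum_{k\ge K_N}\exp\Big(-\frac{1}{N4^N\alpha_kv_k^0}\Big)\le2^{-N}\ \text{ in case (b)}.$$

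Use the dyadic law with $N$ levels for $K_N\le k<K_{N+1}$. Then the summability requirement in B.3) and condition (2) both hold, and every perturbation has finite support.

For bounded $\sigma_k$, part (ii) applies, for example, with $\alpha_k=1/(k\log k)$, $c_k=k^{-1/8}$, and $\lceil\frac18\log_2k\rceil$ levels, for $k\ge2$.

We turn to the plane. Khan and Yuan [9] showed that, for a convex function of two variables, centered differences of the directional derivatives along the two axes form a subgradient. The next lemma is a finite-difference form of their result.

*Lemma 5:* Let $r=2$, let $f$ be convex, and let $\Delta$ be uniform on $\{\pm1\}^2$. For $x\in H$, $0<c\le\frac12$, $N\ge1$, and $\|y\|_1\le1$,

$$\Big\langle\frac1N\sum_{l=0}^{N-1}m(x;2^{-l}c),\,y\Big\rangle\le f(x+y)-f(x)+\frac{2\sqrt2\,L}{N}.$$

*Proof:* Choose $p_1=\pm(1,1)$ and $p_2=\pm(1,-1)$ so that $y=\lambda_1p_1+\lambda_2p_2$ with $0\le\lambda_i\le\frac12$. By continuity we may assume $\lambda_i>0$.

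Put $q(p,t)=(f(x+tp)-f(x))/t$. For $p=\pm p_i$ and $0<t\le1$, this is nondecreasing in $t$ and bounded by $\sqrt2L$ in absolute value. Moreover,

$$\langle m(x;t),y\rangle=\tfrac12\sum_i\lambda_i\,[q(p_i,t)-q(-p_i,t)].$$

For $t\le\frac12$, write $t\lambda_1p_1=ty+(1-t)(-sp_2)$, where $s=t\lambda_2/(1-t)\le t$. Convexity gives

$$\lambda_1q(p_1,t\lambda_1)-\lambda_2q(-p_2,t)\le f(x+y)-f(x).$$

Adding the same inequality with the indices exchanged, we obtain

$$\langle m(x;t),y\rangle\le f(x+y)-f(x)+\tfrac12\sum_i\lambda_i\,[q(p_i,t)-q(p_i,t\lambda_i)].$$

Let $K_i=\lceil\log_2(1/\lambda_i)\rceil$, so that $\lambda_iK_i\le1$. The last bracket is at most $q(p_i,t)-q(p_i,2^{-K_i}t)$. The sum of these differences over $t=2^{-l}c$ telescopes and is at most $2\sqrt2LK_i$. ∎

*Proposition 3:* Let $r=2$, and let $\Delta_k$ be uniform on $\{\pm1\}^2$. Assume A.1), B.1)–B.3), and $\sup_k\alpha_k/c_k^2<\infty$. Suppose the iterations are divided into consecutive blocks whose lengths tend to infinity. Within each block, suppose $\alpha_k$ is constant and $c_k$ is halved at every step. Then, for every convex $f$ and compact convex $H$, $\operatorname{dist}(\theta_k,S_H)\to0$ w.p.1.

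Here $Q_k=1$, so (2) fails. For bounded $\sigma_k$, the gain conditions hold if a block starting at $k\ge2$ has step size $1/k$, first width $k^{-1/8}$, and length $\lceil\frac18\log_2k\rceil$.

*Proof:* Let $\kappa=\kappa(k)$ be the first index of the block containing $k$. A block of length $N$, step size $\alpha$, and smallest width $c$ has $N\le2^{N-1}\le1/c$. Its duration therefore satisfies $N\alpha\le\alpha/c\le C\sqrt\alpha\to0$. Apply Lemma 4 and Proposition 1(i) to $Y_k=m_k(\theta_k)+e_k$. This gives $|\theta_k-\theta_\kappa|\to0$ w.p.1.

Let $d_k'$ be the average of $m_i(\theta_\kappa)$ over the indices $i$ in the block. Put

$$b_k'=m_k(\theta_k)-m_k(\theta_\kappa),\qquad e_k'=m_k(\theta_\kappa)-d_k'.$$

Then $Y_k=d_k'+b_k'+(e_k+e_k')$. We verify the conditions of Proposition 1(ii).

By Lemma 5, every limit point $(x,d)$ of $(\theta_k,d_k')$ satisfies the subgradient inequality in a neighborhood of $x$. Convexity gives A.2).

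Next, $|b_k'|\le C|\theta_k-\theta_\kappa|/c_k$, and $\sum1/c_k\le2/c$ over a block. Hence

$$\sum_{\text{block}}\alpha|b_k'|\le\frac{C\alpha}{c}\sum_{\text{block}}\alpha|Y_i|\le C\sum_{\text{block}}\sqrt\alpha\cdot\alpha|Y_i|.$$

For large $j$, the blocks meeting $I_j$ lie in $I_{j-1}\cup I_j\cup I_{j+1}$. The Cauchy–Schwarz inequality and Lemma 4 give A.3).

Finally, $e_k'$ and $\langle e_k',\theta_\kappa\rangle$ are bounded and sum to zero over each block. The block durations and $|\theta_k-\theta_\kappa|$ tend to zero, so $e'$ satisfies A.4). By Lemma 4, so does $e+e'$. ∎

## V. THE BEST WORST-CASE RATE

In this section the perturbation components may be dependent, and no summability condition is imposed on the gains. A *nonadaptive design* for $n$ steps consists of the following:

- step sizes $\alpha_k\ge0$ and magnitude vectors $u_k\in(0,1]^r$ for $k<n$, with any joint distribution;
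- perturbations $c_k\Delta_{k,i}=\pm u_{k,i}$, where the signs are i.i.d., fair, and independent of the step sizes and magnitudes;
- an output $\hat\theta_n$ that is a fixed convex combination of $\theta_0,\dots,\theta_n$.

Let the $\xi_k$ be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of all these variables. Define

$$\mathcal E_n=\inf_{\text{designs}}\ \sup_{f,H,\theta_0}\Big(Ef(\hat\theta_n)-\min_Hf\Big).$$

The supremum is over convex $1$-Lipschitz $f$, compact convex $H\subset[-1,1]^r$, and $\theta_0\in H$.

The lower bound uses one function on which the mean step never points downhill unless the perturbation is very small.

*Lemma 6:* Let $0<\delta\le1$, $M=\log(3/\delta)$, and $\varepsilon=10^{-5}/M$. Put

$$\Phi(x)=\frac1M\int_{\delta/3}^1(h(x)-y)_+\,\frac{dy}y,\qquad f(x)=h(x)+\frac{\Phi(x)}{6400}+\varepsilon\bar x.$$

Then $f$ is convex and $1$-Lipschitz, and $B_f(u)\le1$ for all $u$. If $\delta\le\max_iu_i\le1$, then $B_f(u)\le0$.

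*Proof:* The function $\Phi$ is an average of the convex functions $\varphi_y=(h-y)_+$, and $h$ is $\sqrt{2/3}$-Lipschitz. This proves the first assertion.

Every coordinate difference quotient of $\varphi_y$ is at most $2/3$. Hence $B_{\varphi_y}\le2$ and $B_\Phi\le2$. Since $B_h\le0$, we get $B_f\le1$.

For the last assertion, order the magnitudes so that $a=u_1\ge u_2\ge u_3$, and put $\beta=u_2/a$. If $\beta>1/400$, Lemma 3 gives $B_f\le-1/1600+2/6400+\varepsilon<0$.

Suppose $\beta\le1/400$. If $X_1=a$, then $h(X)=(2a-X_2-X_3)/3$, which is within $u_2$ of $2a/3$. If $X_1=-a$, then $h(X)$ is within $u_2$ of $a/3$. Therefore $B_{\varphi_y}=B_h\le0$ for $y\le a/3-u_2$, and $B_{\varphi_y}=0$ for $y\ge2a/3+u_2$. For $y\in[a/3+u_2,\,2a/3-u_2]$,

$$B_{\varphi_y}=\frac12E\Big[\Big(\frac{2a}3-y-\frac{X_2+X_3}3\Big)\Big(\frac1a+\frac1{X_2}+\frac1{X_3}\Big)\Big]=-\frac y{2a}.$$

This last interval lies in $[\delta/3,1]$ and contributes $-1/6+\beta$ to $MB_\Phi$. The two remaining intervals have total length $4u_2$ and lie above $a/4$, so they contribute at most $32\beta$. Thus $MB_\Phi\le-1/6+33\beta\le-1/12$, and $B_f\le-1/(76800M)+\varepsilon<0$. ∎

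*Proposition 4:* For $r\ge3$ and $\sigma>0$, there are positive constants $C_1,C_2$, depending only on $r$ and $\sigma$, such that

$$\frac{C_1}{\log n}\le\mathcal E_n\le\frac{C_2}{\log n},\qquad n\ge2.$$

*Proof:* For the upper bound, take $\alpha_k=n^{-3/4}$, $c_k=n^{-1/8}$, and the dyadic law with $N=\lceil\frac18\log_2n\rceil$ levels. Then $v_k\le Cn^{1/2}$. Sum (7) with $y$ a minimizer. The average of $\theta_0,\dots,\theta_{n-1}$ has expected error at most $C(n^{-1/4}+n^{-1/8}+1/N)$.

For the lower bound, take $\delta=\min\{1,\sigma/(80\sqrt n)\}$, the function $f$ of Lemma 6, and $H=H_0$. Write $s_k=\bar\theta_k$ and start from $s_0=1$. On $H_0$ the objective is linear, and the error at $\theta_k$ is $\varepsilon(s_k+1)$. Since $\varepsilon\ge C/\log n$ for some $C>0$, it suffices to bound $E(s_p+1)$ below by a positive absolute constant for every $p\le n$.

Condition on all the step sizes and magnitudes, and let $X_k=c_k\Delta_k$. For $\theta\in H_0$ we have $f(\theta+x)=f(x)+\varepsilon\bar\theta$. Hence $s_{k+1}$ is the projection of $s_k+\zeta_k$ onto $[-1,1]$, where the variables

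$$\zeta_k=-\frac{\alpha_k}6\big(f(X_k)-f(-X_k)+\xi_k\big)\sum_{i\le3}X_{k,i}^{-1}$$

are independent. With $a_k=\max_{i\le3}u_{k,i}$,

$$E\zeta_k=-\frac{\alpha_k}3B_f(u_{k,1},u_{k,2},u_{k,3}),\qquad\operatorname{Var}\zeta_k\ge\frac{\alpha_k^2\sigma^2}{12a_k^2}.$$

Apply Lemma 6 in the two cases $a_k\ge\delta$ and $a_k<\delta$. In both, $E\zeta_k\ge-(2\delta/\sigma)(\operatorname{Var}\zeta_k)^{1/2}$. For $0\le i\le p$, put $T_i=\sum_{k=i}^{p-1}\zeta_k$ and $\tau_i=(\operatorname{Var}T_i)^{1/2}$. The Cauchy–Schwarz inequality gives

$$ET_i\ge-\tau_i/40.\tag{11}$$

Write $\zeta_k-E\zeta_k=A+\xi_kA'$, where $A$ and $A'$ are functions of eight equally likely sign patterns. Then

$$E(A+\xi_kA')^4\le3E(A^2+\sigma^2A'^2)^2\le24(\operatorname{Var}\zeta_k)^2.$$

By independence, when $\tau_i>0$ the variable $T=(T_i-ET_i)/\tau_i$ satisfies $ET^4\le24$. Hölder's inequality gives $E|T|\ge1/5$, so $ET_+\ge1/10$. Also $ET_+\le1/20+P(T>1/20)^{1/2}$. Together with (11), this yields

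$$P(T_i>\tau_i/40)\ge1/400.\tag{12}$$

Let $\Omega_1$ be the event that $T_i\ge-1$ for all $i$ with $\tau_i\le1/60$. By (11) and Kolmogorov's inequality at level $1/2$, $P(\Omega_1)\ge1-1/900$. Since $s_{k+1}\ge\min\{1,s_k+\zeta_k\}$, induction gives, for $j\le p$,

$$s_p\ge\min\Big\{s_j+T_j,\ \min_{j<i\le p}(1+T_i)\Big\}.\tag{13}$$

If $\tau_0\le1/60$, take $j=0$. Then $s_p\ge0$ on $\Omega_1$.

Otherwise, let $j$ be the largest index with $\tau_j>1/60$. By (12) and (13), $s_p\ge-1+1/2400$ with probability at least $1/400-1/900>0$. Both bounds are uniform in the step sizes and magnitudes, so we can remove the conditioning. ∎

## VI. CONCLUSION

In three or more dimensions, and for perturbations with symmetric i.i.d. components, condition (2) decides whether SPSA solves every convex problem over every compact convex set under the stated gain and noise conditions. A fixed finite support is never enough, but finite supports that grow arbitrarily slowly can be. In the plane, Bernoulli perturbations with cycled widths suffice.

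Proposition 4 shows that this generality has a cost. Its logarithmic rate is much slower than the polynomial rates of smoothing estimators such as that of [7], and no nonadaptive design improves its order. That lower bound uses a constraint set with empty interior. We make no claim about the best rate on a fixed hyperrectangle, or about designs that adapt to the observations.

## APPENDIX

*Proof of Proposition 1:* For $y\in H$,

$$|\theta_{k+1}-y|^2\le|\theta_k-y|^2-2\alpha_k\langle Y_k,\theta_k-y\rangle+\alpha_k^2|Y_k|^2.$$

Set $\theta(t)=\theta_k$ and $d(t)=d_k$ for $t_k\le t<t_{k+1}$. Summing and using A.1), A.3), and A.4) gives

$$|\theta(t)-y|^2-|\theta(s)-y|^2\le-2\int_s^t\langle d(u),\theta(u)-y\rangle\,du+o(1)\tag{14}$$

as $s\to\infty$, uniformly over $t\in[s,s+1]$ and $y\in H$. Taking $y=\theta(s)$ gives $|\theta(t)-\theta(s)|^2\le C(t-s)+o(1)$. This proves (i).

Now assume A.2). By the last estimate and the Arzelà–Ascoli argument, every sequence of integers $j\to\infty$ has a subsequence along which $\theta(j+\cdot)$ converges uniformly on $[0,1]$ to a continuous path $x(\cdot)$ in $H$. Call $x$ a *limit path*. We may also assume that $d(j+\cdot)$ converges weakly in $L^2[0,1]$ to a bounded function $\hat d$.

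For each $u\in[0,1]$ and $z\in\mathbb R^r$, A.2) gives, along the subsequence,

$$\limsup\,\langle d(j+u),z\rangle\le\max_{d\in\partial f(x(u))}\langle d,z\rangle.$$

Apply Fatou's lemma on measurable subsets of $[0,1]$, for $z$ in a countable dense set. It follows that $\hat d(u)\in\partial f(x(u))$ for almost every $u$. Passing to the limit in (14), we get

$$|x(t)-y|^2-|x(s)-y|^2\le-2\int_s^t\langle\hat d(u),x(u)-y\rangle\,du.\tag{15}$$

With $y=x(s)$ and $K=\max_{s\le u\le t}|x(u)-x(s)|$, this gives $K^2\le CK(t-s)$. Hence $x$ is Lipschitz.

Differentiating (15) shows that $\nu(t):=-\dot x(t)-\hat d(t)$ lies in $N_H(x(t))$ for almost every $t$. The function $u\mapsto\langle\nu(t),x(u)\rangle$ is maximal at $u=t$, so $\langle\nu(t),\dot x(t)\rangle=0$. The chain rule (3) now gives

$$f(x(1))-f(x(0))=-\int_0^1|\dot x(t)|^2\,dt.\tag{16}$$

Thus $f(x(1))\le f(x(0))$. Equality forces $x$ to be constant, with its value in $S_H$.

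We finish with the standard nonescape argument; compare [4, Sec. 3.3]. Let $z_j=f(\theta(j))$. Passing to limit paths in (16) gives two facts:

1. $\limsup_j(z_{j+1}-z_j)\le0$.
2. If $[a,b]$ is disjoint from $f(S_H)$, then for all large $j$, $z_j\in[a,b]$ implies $z_{j+1}<z_j$.

Suppose $z_j$ does not converge. Since $f(S_H)$ is finite, we can choose such an interval with $\liminf z_j<a<b<\limsup z_j$. The two facts show that $z_j\le b$ implies $z_{j+1}\le b$ for all large $j$. This contradicts the choice of $a$ and $b$.

So $z_j$ converges. By (16), every limit path is a constant in $S_H$ at which $f$ equals $\lim z_j$. Each $\theta_k$ is a value of $\theta(\lfloor t_k\rfloor+\cdot)$ on $[0,1]$, and (ii) follows. ∎

## REFERENCES

[1] V. Bartkutė and L. Sakalauskas, "Simultaneous perturbation stochastic approximation of nonsmooth functions," *Eur. J. Oper. Res.*, vol. 181, pp. 1174–1188, 2007.

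[2] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, pp. 328–348, 2005.

[3] H. F. Chen, T. E. Duncan, and B. Pasik-Duncan, "A Kiefer–Wolfowitz algorithm with randomized differences," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 442–453, 1999.

[4] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, pp. 119–154, 2020.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge, U.K.: Cambridge Univ. Press, 1998.

[6] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inform. Theory*, vol. 61, pp. 2788–2806, 2015.

[7] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2005, pp. 385–394.

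[8] Y. He, M. C. Fu, and S. I. Marcus, "Convergence of simultaneous perturbation stochastic approximation for nondifferentiable optimization," *IEEE Trans. Automat. Contr.*, vol. 48, pp. 1459–1463, 2003.

[9] K. A. Khan and Y. Yuan, "Constructing a subgradient from directional derivatives for functions of two variables," *J. Nonsmooth Anal. Optim.*, vol. 1, 2020.

[10] H. J. Kushner and G. G. Yin, *Stochastic Approximation Algorithms and Applications*. New York: Springer-Verlag, 1997.

[11] Yu. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, pp. 527–566, 2017.

[12] A. K. Paul and S. Bhatnagar, "Zeroth-order non-smooth non-convex optimization via Gaussian smoothing," arXiv:2508.11073, 2025.

[13] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York: Academic, 1971, pp. 233–257.

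[14] P. Sadegh and J. C. Spall, "Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 1480–1484, 1998.

[15] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, pp. 332–341, 1992.
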